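# Greedy Refinement for Monte-Carlo Search with Sharp Simple Regret Bounds on Trees and Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Task planners often use Monte-Carlo tree search (MCTS) to choose a plan from noisy rollouts. For this problem, Jin, Park, and Lee state a failure probability of order $(N_{\mathcal A}T)^He^{-T/2}$ after $T$ rollouts, with $N_{\mathcal A}$ actions and depth $H$. However, the prefactor grows with the tree and the budget, and no planner can attain the exponent for general noisy rewards. We propose greedy refinement (GR), an anytime planner whose simple regret exceeds $\epsilon$ with probability at most $\exp\big(C_\eta\kappa-T\epsilon^2/(2(1+\eta)W+C_\eta D)\big)$, for any chosen $\eta\in(0,1]$. Here $W$ is the total reward variance of all edges, $D$ is the largest variance of one plan, and $\kappa$ is $1$ on every tree and $H$ when states can merge. We prove that the exponent is minimax optimal up to a universal factor on every graph, and that the constant $2$ is sharp as $D/W\to0$. A prefactor exponential in $H$ is unavoidable on some graphs.**

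## I. Introduction

In task and motion planning, a robot must choose a long sequence of symbolic actions whose quality is measured by randomized geometric routines. The symbolic transitions are known and deterministic, but the rewards can be noisy. Since each rollout is expensive, it matters how quickly the probability of returning a poor plan decreases.

Jin, Park, and Lee [1] study this question for perturbation-based best arm identification (PBAI). At the root of a tree of depth $H$, their main result [1, Theorem 2] states that

$$\mathbb P(\mathrm{regret}>\epsilon)\le O\Big((N_{\mathcal A}T)^{H}\exp\Big(-\frac T2-\frac{\tilde\epsilon^{\,2}}{8N_{\mathcal A}R_{\max}^2}\Big)\Big),\tag{1}$$

where $\tilde\epsilon\le\epsilon$ comes from a sequence of tolerances that shrink geometrically with depth. They state similar bounds for other nodes and for overestimation of the optimal value.

The prefactor in (1) is large, and the exponent needs a correction. With deterministic rewards, observing every edge once already gives zero regret. With noisy rewards, the rate $e^{-T/2}$ is impossible in general. To see this, consider two Bernoulli actions with means $(0.6,0.4)$ or $(0.4,0.6)$. Each rollout contributes a Kullback–Leibler divergence of $0.2\ln1.5<0.1$. By the Bretagnolle–Huber inequality [2, Theorem 14.2], every planner errs on one of the two instances with probability at least $\frac14e^{-T/10}$.

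In this paper, we determine the correct exponent and remove the dependence of the prefactor on $T$ and $N_{\mathcal A}$. On trees we also remove its dependence on $H$. Our planner spends most of its budget on a fixed design. It uses the rest to re-estimate the parts of the graph that a greedy rule keeps choosing.

We make three contributions. First, we prove the bound in the abstract for both the regret and the two-sided value error, on every graph and for every profile of variances (Theorem 2). The planner is not given $\epsilon$, $T$, or a confidence level. Second, on trees, a variant controls every node in one run with prefactor $72H^2$ (Corollary 1). Third, we prove lower bounds that hold for all planners (Theorem 3).

## II. Related Work

### A. Best Arm Identification and Experimental Design

Median elimination [3] removes the logarithm of the number of arms from the cost of finding an $\epsilon$-good arm. Zhao et al. [4] achieve this without knowing $\epsilon$. When each plan is treated as an arm, these methods pay for a shared edge once for every plan containing it.

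For $N_{\mathcal A}$ arms, Hassidim et al. [5] attain the leading constant that we generalize. They require known $\epsilon$ and a known failure probability $\delta\ge1/N_{\mathcal A}$, and their lower bound covers elimination algorithms. We share their principle of spending almost all samples on avoiding underestimation of the optimum. Li et al. [6] show that exploration followed by greedy sampling can be sample optimal for independent arms. Our search builds on that idea.

Optimal design [7], [8] does exploit shared edges. Sampling $n+N$ plans from the design of Lemma 1 and returning the empirical best plan gives, by a union bound,

$$\mathbb P(\mathrm{regret}>\epsilon)\le|\Pi|\exp\big(-n\epsilon^2/(4W)\big),\tag{2}$$

where $|\Pi|\le N_{\mathcal A}^H$ is the number of plans. Maiti et al. [9] characterize fixed designs in linear bandits through Gaussian width. For $E$ edges with rewards in $[0,1]$, mirror descent [10] gives expected simple regret $O(\sqrt{HE/T})$. That guarantee gives no Gaussian tail and keeps the factor $H$ on trees.

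### B. Monte-Carlo Tree Search

UCT [11] was followed by planners with exponentially decreasing simple regret [12] and with gap-dependent guarantees [13], [14]. Recent work treats fixed budgets and unknown $\epsilon$ in max–min trees of depth two [15]. For discounted trees, [16], [17] give rates up to logarithmic factors.

For deterministic Markov decision processes with $N_{\mathcal S}$ states, [18], [19] give instance-dependent bounds. The worst-case bound of Tirinzoni et al. [18] is $\tilde O(N_{\mathcal S}N_{\mathcal A}H^2\epsilon^{-2}\ln(1/\delta))$. They also state a lower bound of this order. With independent rewards, as assumed here, such a lower bound cannot hold for all $H$ and $\delta$, as (2) already shows. Our guarantees, like (1), are gap-free and complement the instance-dependent ones.

## III. Problem Formulation

The planner knows a finite acyclic graph in which every node is reachable from a root. Nodes are states and edges are actions, with parallel edges allowed. A *plan* $\pi$ is a path from the root to a node without outgoing edges, and it has at most $H$ edges.

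A *rollout* of $\pi$ reveals one reward for each $e\in\pi$. All rewards are independent. Those of edge $e$ have a fixed law with unknown mean $r_e$ and satisfy

$$\mathbb E\exp(\theta(X-r_e))\le\exp(\theta^2\sigma_e^2/2)\quad\text{for all }\theta\in\mathbb R.$$

The variance proxies $\sigma_e^2$ are known up to a common factor. Rewards in $[0,R_{\max}]$ allow $\sigma_e=R_{\max}/2$, and in that case $R_{\max}$ need not be known.

Let $v(\pi)=\sum_{e\in\pi}r_e$ and $V_\star=\max_\pi v(\pi)$, and fix an optimal plan $\pi_\star$. After $T$ rollouts, the planner returns a plan $\hat\pi$ and a value estimate $\hat V$. Its simple regret is $V_\star-v(\hat\pi)$. Define

$$W=\sum_e\sigma_e^2,\qquad D=\max_\pi\sum_{e\in\pi}\sigma_e^2,\qquad \kappa=\begin{cases}1&\text{if the graph is a tree,}\\ H&\text{otherwise.}\end{cases}$$

Let $N$ be the least number of plans that cover all edges. In a tree, $N$ is the number of leaves. We assume $W>0$, since otherwise $N$ rollouts solve the problem exactly.

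A *flow* is a nonnegative combination of the edge indicator vectors of plans. Its *size* is the sum of the coefficients. An integer flow is thus a multiset of plans. The letter $C$ denotes universal constants that may change from line to line.

### A. Overview

GR has three steps. A fixed design gives every plan a small estimation variance. A greedy search then produces a list of plans with small average regret. Finally, a randomized selection extracts one plan from that list.

## IV. Greedy Refinement for Monte-Carlo Search

### A. Value Estimation

Let $w$ maximize $\sum_e\sigma_e^2\ln w_e$ over flows of size one. Here and below, terms with $\sigma_e=0$ are omitted. A *base flow of order $n$* is an integer flow with $m_e\ge\max(1,nw_e)$ on every edge. Write $m\ge n$ for its size, and put

$$p_e=m_e/m,\qquad R=W/n.$$

Fix an integer $\lambda\ge1$, and set $a_0=1$ and $a_k=\lambda16^k$ for $k\ge1$. The *level-$k$ estimate* of $r_e$ is the mean of a batch of $a_km_e$ rewards. Different levels use disjoint batches. Rolling out the base flow supplies all level-$0$ estimates.

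### B. Action Selection

At step $t$, let $\hat v_t(\pi)$ be the sum of the estimates on $\pi$, each taken at the current level of its edge. The *leader* $\pi_t$ maximizes $\hat v_t$ and is found by dynamic programming.

Let $c_e$ count the earlier leaders containing $e$. The *rank* of $e$ is the largest $k\ge1$ with $c_e\ge2^ka_km_e$, or $0$ if there is none. Levels and samples are determined as follows.

- **Trees.** The level of $e$ is the largest rank among $e$ and the edges above it. Let $m_\pi$ be the base flow on the last edge of $\pi$. For each $k\ge1$, when this last edge first has level at least $k$, we roll out $\pi$ exactly $a_km_\pi$ times for level $k$. Leaders are only counted and are not otherwise rolled out.
- **Other graphs.** The level of $e$ is its rank. Each leader is rolled out once. The resulting rewards of $e$ fill its batches of levels $1,2,\dots$ in order.

On a tree, levels never decrease along a plan. This property is what removes the depth from the prefactor.

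**Algorithm 1: Search**

Input: a base flow with its samples, $\lambda$, and an integer $L\ge m/\lambda$.

1. Set $c_e=0$ for all $e$.
2. For $t=1,\dots,L$, update the levels and samples, compute $\pi_t$, and increase $c_e$ by one for each $e\in\pi_t$.
3. Return $\pi_1,\dots,\pi_L$ and $\hat V=\frac1L\sum_t\hat v_t(\pi_t)$.

### C. Proposed Algorithm

Fix an integer accuracy parameter $g\ge1$, and put $J=g^5$ and $\beta=1/(6g)$. To select a plan cheaply, we first compare averages of $J$ plans, which are less noisy than single plans.

Suppose that $L\ge J$ is prime. A pair $\tau=(u,u')\in\mathbb Z_L^2$ defines the *team* $(\pi_{u+ju'})_{j=1}^J$, with indices taken modulo $L$. This is two-point sampling [20]. Let $q_e$ and $f_e(\tau)$ be the fractions of leaders and of team members that contain $e$. A team is *balanced* if

$$s(\tau):=\sum_{e:\,q_e>0}\frac{\sigma_e^2f_e(\tau)^2}{Lq_e}\le s_\star:=\frac{W/J+D}{\beta L}.$$

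**Algorithm 2: Select**

1. Roll out each of $\pi_1,\dots,\pi_L$ once more. Let $\tilde r_e$ be the mean of these new rewards on $e$.
2. Keep the $\lceil\beta L^2\rceil$ balanced teams with the largest $\tilde v(\tau)=\sum_ef_e(\tau)\tilde r_e$. Draw one of them uniformly.
3. Roll out each of its members $\lceil L/J\rceil$ times. Return the member with the largest mean return in these rollouts.

The full planner repeats the three steps on a slowly growing schedule. It uses the flows $\mathrm{Design}(n)$ of Lemma 1.

**Algorithm 3: Greedy Refinement (GR)**

Set $n_{-1}=0$, $n_0=g^7N$, and $n_{i+1}=\lceil(1+1/g)n_i\rceil$ for $i\ge0$. In stage $i=0,1,\dots$:

1. Roll out $\mathrm{Design}(n_i-n_{i-1})$ and add it to the base flow. The base flow now has order $n_i$ and size $m^{(i)}=n_i+(i+1)N$.
2. Let $L_i$ be the least prime that is at least $m^{(i)}/g^2$. Run Search with $\lambda=g^2$ and $L=L_i$, and then run Select. Only base samples are reused between stages.

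After $T$ rollouts, report the outputs of the last stage $i$ with $T_i:=m^{(i)}+4\sum_{j\le i}L_j\le T$.

### D. Theoretical Analysis

We first analyze one call of Search and then the full planner. All proofs are given in the Appendix.

Regard all batches as drawn in advance, and let $\xi_e^k$ be the error of the level-$k$ estimate of $r_e$. These errors are independent, centered, and sub-Gaussian with proxies $\sigma_e^2/(a_km_e)$. Put

$$\Lambda_k=\lambda^232^{k+1},\qquad\bar v=\frac1L\sum_tv(\pi_t).$$

In all statements, $x>0$ is arbitrary.

**Lemma 1.** *For every integer $n\ge1$, there is a base flow $\mathrm{Design}(n)$ of order $n$ and size $n+N$. Every base flow of order $n$ satisfies $\sum_{e\in\pi}\sigma_e^2/m_e\le R$ for all plans $\pi$.*

**Lemma 2.** *Search has every estimate that it needs. It uses at most $L$ rollouts beyond the base flow, and at most $L-1$ on a tree. The fraction of steps at which $e$ lies on the leader and has level at most $k$ is at most $\Lambda_kp_e$.*

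On a tree, let $S_k(e)$ be the sum of $\xi^k$ over $e$ and the edges above it. Put $M_k(\pi)=\max_{e\in\pi}|S_k(e)|$ and $p_\pi=m_\pi/m$. Let $Y_t^k$ be the maximum of $|S_k(e)|$ over the edges of $\pi_t$ whose level at step $t$ is at most $k$, or $0$ if there are none.

The next lemma compares the adaptive leaders with the fixed design. Its proof adapts the stopping argument of the Calderón–Zygmund decomposition [21].

**Lemma 3.** *On a tree, for every realization, every $k\ge0$, and every $y\ge0$,*

$$\frac1L\sum_t\mathbb I[Y_t^k>y]\le\Lambda_k\sum_\pi p_\pi\,\mathbb I[M_k(\pi)>y].$$

**Lemma 4.** *With probability at least $1-1.1e^{-x}$, every step $t$ satisfies*

$$\hat v_t(\pi_\star)\ge V_\star-(1+2/\sqrt\lambda)\sqrt{2R(x+\kappa)}.$$

**Lemma 5.** *Let $\lambda=g^2$. With probability at least $1-1.6e^{-x}$,*

$$\hat V-\bar v\le\frac2g\sqrt{Rx}+Cg^4\sqrt{\frac{\kappa W+Dx}n}.$$

**Lemma 6.** *Let $L\ge\max(J,n/g^2)$ be prime. Select uses at most $3L$ rollouts. Given the leaders, with probability at least $1-3e^{-x}$,*

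$$V_\star-v(\hat\pi)\le\Big(1+\frac1g\Big)(V_\star-\bar v)+\frac Cg\sqrt{Rx}+Cg^4\sqrt{\frac{W+Dx}n}.$$

We now state the guarantee for Search.

**Theorem 1.** *Run Search with a base flow of order $n$ and $\lambda=g^2$. With probability at least $1-3e^{-x}$,*

$$\max\big(V_\star-\bar v,\ |\hat V-V_\star|\big)\le\Big(1+\frac Cg\Big)\sqrt{\frac{2Wx}n}+Cg^4\sqrt{\frac{\kappa W+Dx}n}.\tag{3}$$

On a tree, a uniformly random leader is already a good plan. The same lemmas therefore give a guarantee at every node.

**Corollary 1.** *On a tree, for any integer $n\ge1$, one run of at most $2(n+N)$ rollouts returns a continuation and an estimate $\hat V(s)$ for every nonterminal node $s$. Let $V_\star(s)$ be the optimal value from $s$, and let $\mathrm{regret}(s)$ be the regret of the returned continuation. For every such $s$ and every $\epsilon>0$,*

$$\mathbb P\big(\mathrm{regret}(s)>\epsilon\ \text{ or }\ |\hat V(s)-V_\star(s)|>\epsilon/2\big)\le72H^2\exp\Big(-\frac{n\epsilon^2}{72W}\Big).$$

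Combining Search with Select gives the main result.

**Theorem 2.** *For every $\eta\in(0,1]$, there are $g$ and $C_\eta=O(\eta^{-9})$, depending only on $\eta$, with the following property. On every graph, for all $T\ge C_\eta N$ and all $\epsilon>0$, GR satisfies*

$$\mathbb P\big(V_\star-v(\hat\pi)>\epsilon\ \text{ or }\ |\hat V-V_\star|>\epsilon\big)\le\exp\Big(C_\eta\kappa-\frac{T\epsilon^2}{2(1+\eta)W+C_\eta D}\Big).$$

Since $D\le W$, taking $\eta=1$ gives the bound $\exp(C\kappa-T\epsilon^2/(CW))$. On trees, the prefactor is then a universal constant.

For the lower bounds, we assume that two edge-disjoint plans exist. By Menger's theorem, this only excludes edges common to all plans, and such edges do not affect regret.

**Theorem 3.** *Consider any planner with budget $T$, and Gaussian rewards with variances $\sigma_e^2$.*

*(a) On every graph with two edge-disjoint plans, put $\alpha=(D/W)^{1/3}$ and $W_-=W\max\{(1-\alpha)^4,1/32\}$. Then, for every $\epsilon>0$,*

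$$\sup_r\ \mathbb P_r\big(V_\star-v(\hat\pi)\ge\epsilon\big)\ge\frac16\exp\Big(-\frac{T\epsilon^2}{2W_-}\Big).$$

*(b) Consider a chain of $H$ decisions, each among $N_{\mathcal A}\ge2$ parallel edges, with all variances equal. For some means, the regret is at least $\frac1{16}\sqrt{HW/T}$ with probability at least $1/8$.*

Part (a) matches the exponent of Theorem 2 up to a universal factor. It also matches the leading constant as $D/W\to0$ and then $\eta\to0$. By part (b), any bound $B\exp(-cT\epsilon^2/W)$ that holds for all $\epsilon$ and all graphs of depth $H$ needs $B\ge\frac18e^{cH/256}$.

## V. Results on Benchmark Problems

### A. Benchmarks and Evaluation Metric

Our comparison is analytical. Let $T_\star(\epsilon,\delta)$ be the least budget with which some planner has regret at most $\epsilon$ with probability at least $1-\delta$, for all reward laws with the given proxies. Put $\ell=\ln(1/\delta)$ and assume $\delta\le1/7$. We consider bandits, trees, and layered graphs, always with two edge-disjoint plans.

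### B. Results and Analysis

Theorems 2 and 3(a) show that every tree, with any variances, satisfies

$$\frac{W\ell}{C\epsilon^2}\le T_\star\le C\Big(\frac{W\ell}{\epsilon^2}+N\Big).$$

They also identify the leading constant. Take any sequence of problems with $D/W\to0$, $\ell/\kappa\to\infty$, and $N=o(W\ell/\epsilon^2)$. Applying Theorem 2 for each fixed $\eta$ and then letting $\eta\to0$ gives

$$T_\star=(2+o(1))\,\frac{W\ln(1/\delta)}{\epsilon^2}.\tag{4}$$

For the complete tree of [1] with common proxy $\sigma^2$ and $\epsilon\le\sigma$, we have $W=\sigma^2(N_{\mathcal A}+\dots+N_{\mathcal A}^H)$. Then (4) holds whenever $N_{\mathcal A}^H\to\infty$ and $\delta\to0$, at any relative speed. Compared with (2), the prefactor $N_{\mathcal A}^H$ becomes a constant and the exponent asymptotically doubles.

**TABLE I: Budgets in units of $\sigma^2/\epsilon^2$, for equal proxies and $\epsilon\le\sigma$**

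| Problem | Earlier bounds | GR |
|---|---|---|
| Bandit, $N_{\mathcal A}\to\infty$, $\delta\to0$ | $(2+o(1))N_{\mathcal A}\ell$ if $\delta\ge1/N_{\mathcal A}$ [5] | $(2+o(1))N_{\mathcal A}\ell$ without this restriction |
| Any tree with $E$ edges | $O(NH\ell)$ [3], [4]; $O(E(\ln N+\ell))$ by (2) | $O(E\ell)$, optimal on every tree |
| $N_{\mathcal S}$ states per layer | $\tilde O(N_{\mathcal S}N_{\mathcal A}H^2\ell)$ [18]; $O(N_{\mathcal S}N_{\mathcal A}H(H\ln N_{\mathcal A}+\ell))$ by (2) | $O(N_{\mathcal S}N_{\mathcal A}H(H+\ell))$ |

## VI. Conclusions

We showed that the total edge variance determines the minimax error exponent of planning with deterministic transitions, up to a universal factor in general and to first order when $D/W\to0$. One anytime planner attains this exponent with a constant prefactor on all trees and with prefactor $e^{O(H)}$ on all graphs. The latter is optimal in the worst case, but we have not determined the best prefactor for each individual graph with merging states. The analysis uses independent rewards and known relative proxies, and $C_\eta$ has not been optimized for practical use.

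## Appendix: Proofs

### A. Proof of Lemma 1

Add $N$ covering plans to the flow $nw$. By the integrality theorem for network flows, a flow of integer size can be rounded up or down on each edge to an integer flow of the same size. The result has size $n+N$ and satisfies $m_e\ge\lfloor nw_e+1\rfloor\ge\max(1,nw_e)$.

For the second claim, we use the Kiefer–Wolfowitz argument [7]. The maximizer $w$ is positive wherever $\sigma_e>0$. The derivative of the objective at $w$ toward any plan $\pi$ is nonpositive, so $\sum_{e\in\pi}\sigma_e^2/w_e-W\le0$. The claim follows from $m_e\ge nw_e$. ∎

### B. Proof of Lemma 2

Suppose first that the graph is not a tree. Search then makes $L$ rollouts. An edge of level $k\ge1$ has received at least $2^ka_km_e\ge(a_1+\dots+a_k)m_e$ rewards from them, so its level-$k$ batch is full.

On a tree, suppose that $e$ has level $k\ge1$. Every plan through $e$ ends in an edge of level at least $k$. These plans supply $\sum_{\pi\ni e}a_km_\pi=a_km_e$ rewards for $e$.

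To bound the cost, consider the topmost edges of rank at least $k$ at the last update. No plan contains two of them, so their counts sum to at most $L-1$. Their base flows therefore sum to at most $(L-1)/(2^ka_k)$. Every plan sampled for level $k$ passes through one of them, so level $k$ costs at most $2^{-k}(L-1)$ rollouts. Summing over $k\ge1$ gives at most $L-1$.

In both cases, an edge of level at most $k$ has $c_e<2^{k+1}a_{k+1}m_e=\lambda32^{k+1}m_e$. Each leader containing $e$ increases $c_e$. Dividing by $L\ge m/\lambda$ proves the last claim. ∎

### C. Proof of Lemma 3

Let $\mathcal B$ be the set of topmost edges with $|S_k(e)|>y$. This set does not depend on $t$. A plan contains exactly one edge of $\mathcal B$ if $M_k(\pi)>y$, and none otherwise.

If $Y_t^k>y$, then $\pi_t$ contains an edge of level at most $k$ with $|S_k|>y$. The edge of $\mathcal B$ on $\pi_t$ lies at or above that edge, so it also has level at most $k$. By Lemma 2, the fraction of such steps is at most

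$$\Lambda_k\sum_{e\in\mathcal B}p_e=\Lambda_k\sum_\pi p_\pi\,\mathbb I[M_k(\pi)>y].\qquad∎$$

### D. Proof of Lemma 4

On a tree, Lemma 1 and Doob's inequality for $\exp(\pm\theta S_k)$ along a fixed plan give

$$\mathbb P(M_k(\pi)>y)\le2\exp\big(-a_ky^2/(2R)\big).\tag{5}$$

The level-$k$ edges of a plan form an interval, which starts at the root when $k=0$. Their total error is $S_k$ at the last edge of the interval, minus $S_k$ at the edge preceding the interval if there is one. Both edges have level at most $k$. Hence, for every $t$ and $\pi$,

$$|\hat v_t(\pi)-v(\pi)|\le M_0(\pi)+2\sum_{k\ge1}M_k(\pi),\qquad|\hat v_t(\pi_t)-v(\pi_t)|\le Y_t^0+2\sum_{k\ge1}Y_t^k.\tag{6}$$

On a tree, put $U_k=M_k(\pi_\star)$. Otherwise, put $U_k=\max_{F\subseteq\pi_\star}\big(-\sum_{e\in F}\xi_e^k\big)$. In both cases, for all $t$,

$$V_\star-\hat v_t(\pi_\star)\le U_0+2\sum_{k\ge1}U_k.$$

Moreover, $\mathbb P(U_k>y)\le2^\kappa\exp(-a_ky^2/(2R))$. This follows from (5) on a tree, and from a union bound over at most $2^H$ subsets otherwise.

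For $z>0$, define

$$y_0(z)=\sqrt{2Rz},\qquad y_k(z)=2^{-k}\sqrt{2Rz/\lambda}\quad(k\ge1).\tag{7}$$

Then $a_ky_k^2/(2R)=4^kz$ and $y_0+2\sum_{k\ge1}y_k=(1+2/\sqrt\lambda)\sqrt{2Rz}$. With $z=x+\kappa$, the probability that some $U_k$ exceeds $y_k$ is at most

$$\sum_{k\ge0}2^\kappa e^{-4^k(x+\kappa)}\le e^{-x}\sum_{k\ge0}e^{-(4^k-1)}\le1.1e^{-x}.\qquad∎$$

### E. Proof of Lemma 5

Let $\nu_e^k$ be the fraction of steps at which $e$ lies on the leader and has level $k$. Then

$$\hat V-\bar v=\sum_{k\ge0}O_k,\qquad O_k=\sum_e\nu_e^k\xi_e^k.$$

On a tree, the interval argument for (6) gives $O_0\le\frac1L\sum_tY_t^0$ and $O_k\le\frac2L\sum_tY_t^k$. Integrating Lemma 3 shows that every continuous increasing $\varphi$ with $\varphi(0)=0$ satisfies

$$\frac1L\sum_t\varphi(Y_t^k)\le\Lambda_k\sum_\pi p_\pi\varphi(M_k(\pi)).\tag{8}$$

*Levels $k\ge1$.* We claim that, with probability at least $1-e^{-x-k}$,

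$$O_k\le4\sqrt{\frac R{a_k}\big(\kappa\ln(5\Lambda_k)+x+k\big)}.\tag{9}$$

On a tree, take $\varphi(y)=\exp(a_ky^2/(4R))-1$. By (5), $\mathbb E\varphi(M_k(\pi))\le\int_1^\infty2u^{-2}du=2$. By Markov's inequality, the right side of (8) is at most $2\Lambda_ke^{x+k}$ with the required probability. Since $\varphi$ is convex, Jensen's inequality then gives

$$\frac1L\sum_tY_t^k\le2\sqrt{\frac R{a_k}\big(\ln(3\Lambda_k)+x+k\big)},$$

which implies (9).

On other graphs, put $Z_e=\xi_e^k\sqrt{a_km_e}/\sigma_e$. These variables are independent and sub-Gaussian with proxy one, so $\mathbb E\exp(Z_e^2/4)\le\sqrt2$. Define

$$\gamma_e=\min(1,\Lambda_kp_e),\qquad Q=\sum_e\gamma_e(Z_e^2-4\ln\Lambda_k)_+.$$

Since $\gamma_e\le1$ and $\sum_ep_e\le H$, independence and Jensen's inequality yield

$$\mathbb E\exp(Q/4)\le\prod_e(1+\sqrt2/\Lambda_k)^{\gamma_e}\le\exp(\sqrt2H).$$

Thus $Q\le4(\sqrt2H+x+k)$ with the required probability.

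For every realization, Lemma 2 gives $\nu_e^k\le\gamma_e$, and Lemma 1 gives $\sum_e\nu_e^k\sigma_e^2/m_e\le R$. Also $\sum_e\nu_e^k\le H$. By the Cauchy–Schwarz inequality,

$$O_k^2\le\frac R{a_k}\sum_e\nu_e^kZ_e^2\le\frac R{a_k}(4H\ln\Lambda_k+Q).$$

This proves (9), because $\sqrt2<\ln5$.

We have $\sqrt{a_k}=g4^k$ and $\ln(5\Lambda_k)\le C(k+\ln g)$. Summing (9) shows that, outside an event of probability at most $\sum_{k\ge1}e^{-x-k}\le0.6e^{-x}$,

$$\sum_{k\ge1}O_k\le\frac2g\sqrt{Rx}+C\sqrt{\kappa R}.\tag{10}$$

*Level $0$.* Put $\Phi=\sum_\pi p_\pi M_0(\pi)$ on a tree, and $\Phi=\sum_ep_e|\xi_e^0|$ otherwise. By (8) or Lemma 2, respectively, $O_0\le\Lambda_0\Phi=32g^4\Phi$.

On a tree, Doob's $L^2$ inequality gives $\mathbb EM_0(\pi)\le2\sqrt R$. On other graphs, every plan satisfies $\sum_{e\in\pi}\sigma_e/\sqrt{m_e}\le\sqrt{HR}$, and $p$ is an average of plans. In both cases, $\mathbb E\Phi\le2\sqrt{\kappa R}$.

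The function $\Phi$ is $p_e$-Lipschitz in $\xi_e^0$. We bound its fluctuations by the symmetrization argument of [22]. Reveal the errors one at a time. Given the past, the martingale increment for $X=\xi_e^0$ is $h(X)-\mathbb Eh(X)$ for some $p_e$-Lipschitz function $h$. With an independent copy $X'$,

$$\mathbb E\exp\big(\theta(h(X)-\mathbb Eh(X))\big)\le\mathbb E\cosh\big(\theta(h(X)-h(X'))\big)\le\mathbb E\cosh\big(\theta p_e(X-X')\big)\le\exp\Big(\frac{\theta^2p_e^2\sigma_e^2}{m_e}\Big).$$

Furthermore,

$$\sum_e\frac{p_e^2\sigma_e^2}{m_e}=\frac1m\sum_ep_e\sigma_e^2\le\frac Dn.$$

Chernoff's bound gives $\Phi\le2\sqrt{\kappa R}+2\sqrt{Dx/n}$ with probability at least $1-e^{-x}$. Combining this with (10) proves the lemma. ∎

### F. Proof of Lemma 6

The cost is $L+J\lceil L/J\rceil\le3L$. Condition on the leaders, and let $v(\tau)$ be the average true value of the members of $\tau$.

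For a uniform team, the $J$ indices are uniform and pairwise independent, because $L$ is prime and $J\le L$. Hence $\mathbb E_\tau f_e(\tau)^2\le q_e^2+q_e/J$, and so $\mathbb E_\tau s(\tau)\le(D+W/J)/L$. By Markov's inequality, at most a fraction $\beta$ of the teams are unbalanced. In particular, step 2 of Select is well defined.

Call a team *good* if $V_\star-v(\tau)\le\Delta$, where

$$\Delta:=\frac{V_\star-\bar v}{1-3\beta}\le\Big(1+\frac1g\Big)(V_\star-\bar v).$$

The variable $V_\star-v(\tau)$ is nonnegative with mean $V_\star-\bar v$. Thus at least a fraction $3\beta$ of the teams are good, and at least a fraction $2\beta$ are both good and balanced.

The error $\tilde v(\tau)-v(\tau)$ is sub-Gaussian with proxy $s(\tau)$. Put $y=\sqrt{2s_\star(x+\ln(2/\beta))}$. Let $\psi$ be the fraction of all teams that are balanced and have absolute error above $y$. Then $\mathbb E\psi\le\beta e^{-x}$, so $\psi<\beta$ with probability at least $1-e^{-x}$.

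On this event, at least $\lceil\beta L^2\rceil$ balanced teams satisfy $\tilde v(\tau)\ge V_\star-\Delta-y$. Every retained team therefore satisfies the same inequality. Unconditionally on this event, the drawn team has absolute error above $y$ with probability at most $\mathbb E\psi/\beta\le e^{-x}$. Its true value is thus at least $V_\star-\Delta-2y$ with probability at least $1-2e^{-x}$.

In step 3, each mean return has proxy at most $DJ/L$. With probability at least $1-e^{-x}$, all $J$ absolute errors are at most $y'=\sqrt{2DJ(x+\ln(2J))/L}$. The best member is at least as good as the team average, so the final regret is at most $\Delta+2y+2y'$.

Finally, $s_\star\le6(W/g^2+g^3D)/n$ and $J/L\le g^7/n$. Using $D\le W$, we obtain

$$2y+2y'\le\frac Cg\sqrt{Rx}+Cg^4\sqrt{\frac{W+Dx}n}.\qquad∎$$

### G. Proofs of Theorem 1 and Corollary 1

The greedy choice gives $\hat v_t(\pi_t)\ge\hat v_t(\pi_\star)$, so Lemma 4 bounds $V_\star-\hat V$ from above. Lemma 5 bounds $\hat V-\bar v$, which is at least $\hat V-V_\star$. The sum of the two bounds therefore controls both $V_\star-\bar v$ and $|\hat V-V_\star|$. Using $\sqrt{x+\kappa}\le\sqrt x+\sqrt\kappa$ gives (3). ∎

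For the corollary, roll out $\mathrm{Design}(n)$ once, and let $m_s$ be its flow through a nonterminal node $s$. On the subtree of each such $s$, run Search with the restricted base flow, $\lambda=H$, and $L_s=\lceil m_s/H\rceil$. Rewards above $s$ are ignored. Return the leader and its estimate at an independent, uniformly random step $t$.

By Lemma 2, the additional cost is at most $\sum_s(L_s-1)\le\sum_sm_s/H\le m=n+N$. Every path in a subtree still satisfies $\sum\sigma_e^2/m_e\le R$. Hence Lemma 3, (5), and (6) apply within that subtree, with $m_s$ in place of $m$.

Let $\pi_\star$ be an optimal continuation from $s$, and use the thresholds $y_k=y_k(x)$ from (7). By Lemma 3 and (5), the probability that $M_k(\pi_\star)>y_k$ or $Y_t^k>y_k$ for some $k$ is at most

$$\sum_{k\ge0}2(1+\Lambda_k)e^{-4^kx}\le66H^2e^{-x}\sum_{k\ge0}(32e^{-6})^k\le72H^2e^{-x}$$

when $x\ge2$. For $x<2$, the final bound exceeds one.

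Outside this event, put $b=3\sqrt{2Rx}$. By (6),

$$V_\star(s)-b\le\hat v_t(\pi_t)\le v(\pi_t)+b\le V_\star(s)+b.$$

Taking $x=n\epsilon^2/(72W)$ makes $b=\epsilon/2$ and proves the corollary. ∎

### H. Proof of Theorem 2

By Lemmas 2 and 6, stage $i$ ends within $T_i$ rollouts. The schedule satisfies

$$\sum_{j\le i}n_j\le(g+1)n_i,\qquad N\le n_j/g^7,\qquad n_{i+1}\le(1+2/g)n_i.$$

The first two inequalities give $m^{(i)}\le(1+2/g)n_i$. The definition of $L_j$ and Bertrand's postulate give $J\le L_j\le Cn_j/g^2$. Therefore $T_i\le(1+C/g)n_i$, and in particular $T_0\le Cg^7N$.

For $T\ge T_0$, the reported stage $i$ is deterministic, and $T<T_{i+1}\le(1+C/g)n_i$. Its base flow is also deterministic, and its other samples are fresh. Theorem 1 and Lemma 6 thus apply to this stage. Let $G$ be the larger of the regret and the absolute value error. With probability at least $1-6e^{-x}$,

$$\sqrt T\,G\le(1+C/g)\sqrt{2Wx}+Cg^4\sqrt{\kappa W+Dx}.$$

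Square this using $(a+b)^2\le(1+1/g)a^2+(1+g)b^2$. For a universal constant $C_1$, we get

$$TG^2\le Bx+C_1g^9\kappa W,\qquad B=2(1+C_1/g)W+C_1g^9D.$$

Choose $x=(T\epsilon^2-C_1g^9\kappa W)/B$. Since $B\ge W$,

$$\mathbb P(G>\epsilon)\le6e^{-x}\le6\exp\big(C_1g^9\kappa-T\epsilon^2/B\big).$$

This also holds trivially when $x\le0$. Taking $g=\lceil C_1/\eta\rceil$ and absorbing the factor $6$ into $C_\eta$ completes the proof. ∎

### I. Proof of Theorem 3

*Part (a).* Let $\mathbb P_0$ be the law of the interaction when all means are zero. Fix $\zeta>0$. Let $u$ be the flow of expected visits under $\mathbb P_0$, plus $\zeta$ times a cover by $N$ plans. This flow is positive on every edge and has size $T'=T+\zeta N$.

Let $F$ be an edge set with $W_F:=\sum_{e\in F}\sigma_e^2>0$. Decomposing $u$ into plans with coefficients $u_\pi$ gives

$$\sum_\pi u_\pi\sum_{e\in\pi\cap F}\frac{\sigma_e^2}{u_e}=W_F.$$

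Hence some plan $\pi^\circ$ has $\rho:=\sum_{e\in\pi^\circ\cap F}\sigma_e^2/u_e\ge W_F/T'$.

For $d>0$, put $h_e=d\sigma_e^2/(\rho u_e)$ on $\pi^\circ\cap F$ and $h_e=0$ elsewhere. Then $\sum_eh_e=d$. Let $\mathbb P_\pm$ be the laws with means $\pm h$. The chain rule for divergence gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\sum_e\frac{u_eh_e^2}{2\sigma_e^2}=\frac{d^2}{2\rho}\le\frac{T'd^2}{2W_F}.$$

For any event $\mathcal E$, data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\ge\mathbb P_0(\mathcal E)\ln(1/\mathbb P_\pm(\mathcal E))-\ln2$. Thus $\mathbb P_0(\mathcal E)\ge c>0$ implies

$$\mathbb P_\pm(\mathcal E)\ge2^{-1/c}\exp\Big(-\frac{T'd^2}{2cW_F}\Big).\tag{11}$$

Put $X=\sum_{e\in\hat\pi}h_e$. Under $\mathbb P_+$, the regret is $d-X$. One of two edge-disjoint plans has total shift at most $d/2$, so the regret under $\mathbb P_-$ is at least $X-d/2$.

First, let $F$ contain all edges and take $d=4\epsilon$. One of the events $\{X\le3d/4\}$ and $\{X\ge3d/4\}$ has $\mathbb P_0$-probability at least $1/2$. The first forces regret at least $\epsilon$ under $\mathbb P_+$, and the second does so under $\mathbb P_-$. By (11), the corresponding probability is at least $\frac14\exp(-16T'\epsilon^2/W)$. This covers the case $W_-=W/32$.

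Next, suppose that $(1-\alpha)^4>1/32$. Take

$$F=\{e:\mathbb P_0(e\in\hat\pi)\le\alpha^2\},\qquad d=\epsilon/(1-\alpha).$$

Since $\sum_e\sigma_e^2\,\mathbb P_0(e\in\hat\pi)\le D$, we have $W_F\ge W-D/\alpha^2=(1-\alpha)W$. Also $\mathbb E_0X\le\alpha^2d$, so $\mathbb P_0(X\le\alpha d)\ge1-\alpha$. On this event, the regret under $\mathbb P_+$ is at least $\epsilon$. By (11), its $\mathbb P_+$-probability is at least

$$2^{-1/(1-\alpha)}\exp\Big(-\frac{T'\epsilon^2}{2(1-\alpha)^4W}\Big).$$

The prefactor exceeds $1/6$ because $1/(1-\alpha)<32^{1/4}$. Letting $\zeta\to0$ in both cases proves (a).

*Part (b).* We use the standard product construction for combinatorial bandits, as in [10]. Let $\sigma^2$ be the common variance, so that $W=HN_{\mathcal A}\sigma^2$. For $\theta\in\{1,\dots,N_{\mathcal A}\}^H$, give edge $\theta_j$ of decision $j$ the mean $\Delta=\frac\sigma2\sqrt{N_{\mathcal A}/T}$, and give all other edges mean zero.

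Fix $j$ and the other coordinates of $\theta$. Let $\mathbb P'$ be the law in which all means of decision $j$ are zero. The average of $\mathrm{KL}(\mathbb P'\|\mathbb P_\theta)$ over $\theta_j$ is

$$\frac{T\Delta^2}{2\sigma^2N_{\mathcal A}}=\frac18.$$

By the Pinsker and Jensen inequalities, the average probability that $\hat\pi$ uses edge $\theta_j$ is at most $1/N_{\mathcal A}+1/4\le3/4$. Averaging over the other coordinates and summing over $j$, we find some $\theta$ with expected regret at least $H\Delta/4$.

The regret never exceeds $H\Delta$. It is therefore at least $H\Delta/8=\frac1{16}\sqrt{HW/T}$ with probability at least $1/8$. ∎
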